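\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\ev}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\hfill$\Box$\medskip}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{Spectator patterns and metastable barriers\\ in the generalized Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the free energy barrier between two metastable states of the Hopfield model is affected by stored patterns with which neither state overlaps. For finitely many finite-valued patterns and any $C^2$ potential we show that, at all sufficiently low temperatures, storing one more independent, centred, attractively coupled pattern strictly lowers every positive barrier between two local minima. For the classical model with unbiased $\pm1$ patterns we find the exact onset of the effect: for every $p\geq3$ and $\beta>1$, the barrier between memories is the same with $p$ patterns as with two if and only if $\beta\leq\beta_*=1.74\dots$. In that model, as $\beta\to\infty$, every saddle point of index one overlaps with at least $\min(p,(1-o(1))\log_2\beta)$ patterns, and the zero temperature barrier decreases strictly in $p$. For the quadratic potential and patterns uniformly distributed on $[-1,1]$, the barrier between memories does not depend on $p\geq2$.
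\end{abstract}

\section{Introduction}

We work with the generalized Hopfield model in the setting of Shkolnikov \cite{s}. Each site $1\leq i\leq n$ carries an independent copy $\xi(i)$ of a random vector $\xi=(\xi_1,\dots,\xi_p)$, which lists the values of the $p$ patterns at that site. A configuration $\sigma\in\{-1,1\}^n$ has order parameters and energy
\[
X(\sigma)=\frac1n\sum_{i=1}^n\sigma(i)\xi(i),\qquad H_n(\sigma)=-n\,v(X(\sigma)).
\]
At inverse temperature $\beta$ the rate function of $X$ is, up to an additive constant,
\[
I=L^*-\beta v,\qquad L(h)=\ev\log\cosh\ip h\xi,
\]
where $L^*$ is the Legendre transform of $L$. It is finite on $K=\{\ev[f(\xi)\xi]:|f|\leq1\}$. The height of the pass between two points of $K$ is
\[
\Phi(m,m')=\inf_\gamma\max_\gamma I,
\]
with the infimum taken over continuous paths from $m$ to $m'$ in $K$.

In \cite{s} the exit time from a local minimum $m$ is expressed through $I(z)-I(m)$, where $z$ is a saddle point at the height of the pass. The point $z$ is not identified there. In particular, one may ask whether $z$ involves only the patterns that occur in the two minima. Call a pattern a \emph{spectator} if it overlaps with neither minimum. Can a spectator change the exponential order of the exit time? To answer this, we compare the model with the one obtained by storing an additional pattern $\eta$.

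\begin{assumption}\label{ass}
The vector $\xi$ takes finitely many values in $[-1,1]^p$, and these span $\rr^p$. The variable $\eta$ is independent of $\xi$, takes finitely many values in $[-1,1]$ and satisfies $\ev\eta=0<\ev\eta^2$. The potential $\widetilde v\in C^2(\rr^{p+1})$ of the enlarged model satisfies, for all $x\in\rr^p$,
\[
\widetilde v(x,0)=v(x),\qquad\partial_y\widetilde v(x,0)=0,\qquad\partial_y^2\widetilde v(x,0)>0.
\]
\end{assumption}

\noindent{\bf Remark.} The basic example is $\widetilde v(x,y)=v(x)+\lambda y^2$ with any $C^2$ function $v$ and any $\lambda>0$. Critical points may be degenerate and need not be isolated. Objects of the enlarged model will carry a tilde.

\medskip
Our first result says that at low temperature a spectator always helps.

\begin{theorem}\label{general}
Under Assumption \ref{ass} there is $\beta_0<\infty$ with the following property. If $\beta\geq\beta_0$ and $m,m'$ are local minima of $I$ with $\Phi(m,m')>\max(I(m),I(m'))$, then $\widetilde I(m,0)=I(m)$, $\widetilde I(m',0)=I(m')$ and
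\begin{equation}\label{drop}
\widetilde\Phi\big((m,0),(m',0)\big)<\Phi(m,m').
\end{equation}
If in addition $\nabla^2v$ is positive definite on $K$ and $\pp(\xi=0)=0$, then $(m,0)$ and $(m',0)$ are local minima of $\widetilde I$.
\end{theorem}

The discreteness of the patterns cannot be dropped. By Proposition \ref{uniform} below, \eqref{drop} fails at all low temperatures for uniformly distributed patterns.

By the \emph{classical model} we mean the case where $\xi$ is uniform on $\{-1,1\}^p$, $v(x)=|x|^2/2$, $p\geq2$ and $\beta>1$. Let $m_\beta$ be the positive solution of $m=\tanh\beta m$, and put
\[
\psi_\beta(t)=\log\cosh t-\frac{t^2}{2\beta},\qquad t_\beta=\beta m_\beta,\qquad g_\beta=\psi_\beta(t_\beta)=\max\psi_\beta.
\]
The global minima of $I$ are the $2p$ \emph{memories} $\pm m_\beta e_j$, at which $I=-g_\beta$. With $M$ the set of memories other than $m_\beta e_1$, the barrier is
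\[
\Delta_p(\beta)=\min_{m'\in M}\Phi(m_\beta e_1,m')-I(m_\beta e_1).
\]
Let $\beta_*=1.74\dots$ be the unique solution of $\beta(1-m_\beta^2/2)=1$ in $(1,\infty)$. This is exactly where spectators begin to matter, however many of them there are.

\begin{theorem}\label{threshold}
In the classical model $\Delta_2(\beta)=g_\beta/2$, and the following hold.
\begin{itemize}
\item[(a)] If $1<\beta\leq\beta_*$, then $\Delta_p(\beta)=\Delta_2(\beta)$ for all $p\geq2$. Every optimal path from $m_\beta e_1$ to $M$ contains one of the pair mixtures $\frac12m_\beta(e_1\pm e_j)$, $2\leq j\leq p$.
\item[(b)] If $\beta>\beta_*$, then $\Delta_p(\beta)<\Delta_2(\beta)$ for all $p\geq3$.
\end{itemize}
\end{theorem}

As the temperature decreases further, an unbounded number of patterns is drawn into the transition. Let $k_\beta$ be the least positive integer $k$ with $k2^{k+1}>\beta$, so that $k_\beta\sim\log_2\beta$.

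\begin{theorem}\label{cascade}
In the classical model the following hold.
\begin{itemize}
\item[(a)] A critical point of $I$ whose Hessian has exactly one negative eigenvalue has at least $\min(p,k_\beta)$ non-zero coordinates.
\item[(b)] $\Delta_{p+1}(\beta)<\Delta_p(\beta)$ whenever $\beta\geq p2^{p+1}$.
\item[(c)] The limits $\delta_p=\lim_{\beta\to\infty}\Delta_p(\beta)/\beta$ exist, decrease strictly in $p$ and exceed $1/8$. The first four are
\[
\delta_2=\frac14,\qquad\delta_3=\frac16,\qquad\delta_4=\frac5{32},\qquad\delta_5=\frac3{20}.
\]
\end{itemize}
\end{theorem}

These barriers determine the lifetime of a memory under the Metropolis chain of \cite{s}. At each step this chain proposes to flip a uniformly chosen spin, and it accepts with probability $e^{-\beta(\Delta H_n)_+}$, where $\Delta H_n$ is the change of energy. Write $Y_a(\sigma)$ for the average spin over the sites with $\xi(i)=a$.

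\begin{prop}\label{time}
In the classical model fix $p$, $\beta$ and a sufficiently small $r>0$. Let $\tau$ be the first time at which $X$ is within distance $r$ of $M$. For almost every realization of the patterns, and all initial configurations $\sigma_n$ with $Y_a(\sigma_n)\to m_\beta a_1$ for every $a$,
\[
\lim_{n\to\infty}\frac1n\log\ev^{\sigma_n}[\tau]=\Delta_p(\beta).
\]
\end{prop}

The potential theoretic works \cite{begk}, \cite{bbi}, \cite{bhm} obtain exit times for disordered models with an interaction of rank one. There the critical points are ordered along a line, and the relevant saddle is found by solving a scalar equation. For the classical model, Amit, Gutfreund and Sompolinsky \cite{ags} computed the symmetric mixtures and their Hessians. The temperature $1/\beta_*\approx0.57$, the local instability behind Theorem \ref{threshold}(b), and examples of asymmetric critical points at lower temperatures go back to them. What is new in Theorem \ref{threshold} is the global statement (a). To our knowledge, the pair mixtures had been proved to be the relevant saddles only for $\beta$ in an interval $(1,1+\varepsilon_p)$ that shrinks as $p$ grows; see the thesis of an der Heiden \cite{adh}, which builds on Koch and Piasko \cite{kp}. The recent paper \cite{g} constructs local minima that mix many patterns, whereas our subject is the passes between minima.

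At zero temperature, $-I/\beta$ becomes half of the level-1 Fourier weight of a function $f:\{-1,1\}^p\to[-1,1]$. Thus $2\delta_p$ is the amount of this weight that must be given up in order to deform one dictator function into another. The bound $\delta_p\geq1/8$ corresponds to the known extremality of subcubes of density $1/4$, see \cite{yu}. We do not determine $\lim_p\delta_p$. Nor do we decide whether $\Delta_p(\beta)$ is eventually constant in $p$ for fixed $\beta>\beta_*$.

The proof of Theorem \ref{general} rests on a dichotomy. At a low temperature critical point, either all spins are frozen and the point is a strict local minimum, or enough spins are undecided for the new pattern to be an unstable direction. We combine this with a version of the principle that a mountain pass has index at most one \cite{hof}. For Theorem \ref{threshold} we prove a sharp inequality for Rademacher sums whose two largest coefficients agree. It uses products of cosines, as in Haagerup's work on the Khinchine inequality \cite{haa}, and a sign change argument of the kind found in \cite{kar}. Its only numerical input is a finite list of values of elementary functions.

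Section 2 contains the estimates on the rate function. In section 3 we deduce the results above and treat uniformly distributed patterns.

\section{Analysis of the rate function}

We begin with some standard facts, valid under Assumption \ref{ass}. The set $K$ is a symmetric polytope, $L^*$ is continuous on $K$ with $0\leq L^*\leq\log2$, and $\nabla L$ is a diffeomorphism of $\rr^p$ onto the interior of $K$. For $x=\nabla L(h)$ put
\[
q(x)=\ev\sech^2\ip h\xi,\qquad\Sigma(x)=\ev\big[\xi\xi^T\sech^2\ip h\xi\big].
\]
Then $\nabla I(x)=h-\beta\nabla v(x)$ and $\nabla^2I=\Sigma^{-1}-\beta\nabla^2v$. Since $\eta$ is centred and independent of $\xi$, we have $\nabla\widetilde L(h,0)=(x,0)$, and $\nabla^2\widetilde L(h,0)$ is block diagonal. Hence, for $x$ in the interior of $K$,
\begin{equation}\label{second}
\widetilde I(x,0)=I(x),\quad\partial_y\widetilde I(x,0)=0,\quad
\partial_y^2\widetilde I(x,0)=\frac1{q(x)\ev\eta^2}-\beta\,\partial_y^2\widetilde v(x,0).
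\end{equation}

As $x\to\partial K$ we have $|h|\to\infty$, so $\ip xh=\ev[\ip h\xi\tanh\ip h\xi]\to\infty$. Therefore, for some $\rho=\rho(\beta)<1$, the function $I$ increases strictly along rays outside $\rho K$. All local minima lie in $\rho K$, and the radial retraction onto $\rho K$ does not increase $I$. Paths between local minima may thus be taken in $\rho K$.

\medskip\noindent
{\bf 2.1. Lifting a path into the new direction.} The first lemma reduces \eqref{drop} to a statement about critical points.

\begin{lemma}\label{lift}
Suppose that every critical point $x$ of $I$ is a strict local minimum or satisfies $\partial_y^2\widetilde I(x,0)<0$. Then \eqref{drop} holds for all local minima $m,m'$ with $\Phi(m,m')>\max(I(m),I(m'))$.
\end{lemma}

\noindent{\it Proof.} 1) Write $\Phi=\Phi(m,m')$. For each $\varepsilon>0$ the component of $m$ in $\rho K\cap\{I\leq\Phi+\varepsilon\}$ contains $m'$. The intersection $\Gamma$ of these nested components is compact and connected, contains $m$ and $m'$, and satisfies $I\leq\Phi$ on $\Gamma$. The set $\Gamma_0=\Gamma\cap\{I=\Phi\}$ contains no strict local minimum, because such a point would be isolated in $\Gamma$. By the hypothesis and compactness, there is $N>0$ such that
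\[
c(x)=\tfrac12\partial_y^2\widetilde I(x,0)-N|\nabla I(x)|^2
\]
is negative on $\Gamma_0$.

2) Let $T_\varepsilon(x)=(x-N\varepsilon^2\nabla I(x),\varepsilon)$. By \eqref{second} and Taylor's formula,
\[
\widetilde I(T_\varepsilon(x))=I(x)+\varepsilon^2c(x)+o(\varepsilon^2)
\]
uniformly on $\Gamma$. On a neighbourhood of $\Gamma_0$ the function $c$ is bounded above by a negative constant. On the rest of $\Gamma$ the function $I$ is bounded away from $\Phi$. So for small $\varepsilon$ the connected set $T_\varepsilon(\Gamma)$ lies in one component of the open set $\{\widetilde I<\Phi\}\cap\operatorname{int}\widetilde K$. This open set contains balls around $(m,0)$ and $(m',0)$, and $T_\varepsilon(\Gamma)$ meets both balls for small $\varepsilon$. The two points are therefore joined by a path on which $\widetilde I<\Phi$.\ep

\noindent
{\bf 2.2. Critical points at low temperature.} We now show that at a critical point $q$ cannot be of order $1/\beta$ without being exponentially small.

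\begin{lemma}\label{freeze}
For every $C>0$ there are $c>0$ and $\beta_1<\infty$ with the following property. If $\beta\geq\beta_1$ and $x$ is a critical point of $I$ with $q(x)\leq C/\beta$, then $q(x)\leq4e^{-2c\beta}$ and $\nabla^2I(x)$ is positive definite.
\end{lemma}

\noindent{\it Proof.} At a critical point $h=\beta\nabla v(x)$. It suffices to find $c>0$ such that, for large $\beta$, $|\ip{\nabla v(x)}a|\geq c$ for all values $a$ of $\xi$. Indeed, then $q\leq4e^{-2c\beta}$ and $\|\Sigma\|\leq4pe^{-2c\beta}$, so $\Sigma^{-1}$ dominates $\beta\nabla^2v$.

Suppose there is no such $c$. Then there are $\beta_l\to\infty$ and critical points $x_l$ with $q(x_l)\leq C/\beta_l$ for which the fields $b_l(\cdot)=\ip{\nabla v(x_l)}\cdot$ satisfy $b_l(a)\to0$ at some fixed value $a$. Passing to a subsequence, we may assume that $f=\sgn b_l$ does not depend on $l$ on the support of $\xi$. Put $x^0=\ev[f(\xi)\xi]$. Since $x_l=\ev[\xi\tanh\beta_lb_l(\xi)]$ and $1-|\tanh|\leq\sech^2$, we have $|x_l-x^0|\leq\sqrt p\,C/\beta_l$. Hence
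\[
b_l(a)=\ip{\nabla v(x^0)}a+O(1/\beta_l).
\]
The first term on the right must vanish, so $\beta_lb_l(a)$ is bounded. But then $q(x_l)\geq\pp(\xi=a)\sech^2\beta_lb_l(a)$ stays away from zero, a contradiction.\ep

In the classical model the argument can be made quantitative, with no dependence on $p$.

\begin{lemma}\label{freeze2}
In the classical model let $x$ be a critical point with $k$ non-zero coordinates. If $\beta\geq k2^{k+1}$ and $\beta q(x)\leq1$, then $\nabla^2I(x)$ is positive definite.
\end{lemma}

\noindent{\it Proof.} 1) We have $k\geq1$, since $\beta q(0)=\beta>1$. Put $S=\ip x\xi$ and $\omega=2^{1-k}$, so that $\beta\omega\geq4k$. In steps 1 and 2 all vectors are restricted to the support of $x$. Each pair $\{a,-a\}\subset\{-1,1\}^k$ has probability $\omega$. Hence $\omega\sech^2\beta S\leq q\leq1/\beta$, which gives $\cosh\beta S\geq2$ and $\beta|S|>1$ everywhere.

Let $f=\sgn S$ and $\epsilon=1-\tanh\beta|S|$. Then
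\[
e^{-2\beta|S|}\leq\epsilon\leq2e^{-2\beta|S|},\qquad\ev\epsilon\leq q\leq1/\beta.
\]
As $f$ is odd, $x^0=\ev[f\xi]$ lies in $\omega\mathbb Z^k$, and $S^0=\ip{x^0}\xi$ takes values in $\omega\mathbb Z$. Since $x$ is critical, $x^0-x=\ev[\epsilon f\xi]$. Consequently,
\begin{equation}\label{close}
|S^0-S|\leq\frac k\beta\leq\frac\omega4,\qquad\ev[\epsilon f(S^0-S)]=|x^0-x|^2\geq0.
\end{equation}

2) On $\{S^0=0\}$ we have $1<\beta|S|\leq k$, so the integrand in \eqref{close} equals $-\epsilon|S|\leq-e^{-2k}/\beta$. On the complement $|S|\geq3\omega/4$, so the integrand is at most $2ke^{-6k}/\beta$. If $\{S^0=0\}$ were non-empty, it would have probability at least $\omega$, and \eqref{close} would give $2^{1-k}e^{-2k}\leq2ke^{-6k}$. This is false for all $k\geq1$.

3) Thus $|S|\geq3\omega/4$ everywhere, and
\[
\beta\sech^2\beta S\leq2^{k+1}\,\beta\omega\,e^{-3\beta\omega/2}\leq2^{k+3}ke^{-6k}<1.
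\]
Since $\ev[\xi\xi^T]$ is the identity on $\rr^p$, all eigenvalues of $\beta\Sigma$ are less than one.\ep

\noindent
{\bf 2.3. The rate function between two memories.} For $v(x)=|x|^2/2$ it is convenient to use the dual function $G_\beta(h)=L(h)-|h|^2/(2\beta)$, as in \cite{ags}, \cite{bg}. For any bounded $\xi$, the definition of $L^*$ and the inequality $\ip hx\leq|h|^2/(2\beta)+\beta|x|^2/2$ give
\begin{equation}\label{dual}
I(x)\geq-G_\beta(\beta x),\qquad I(\nabla L(h))\leq-G_\beta(h).
\end{equation}
Critical points of $I$ satisfy $\nabla L(\beta m)=m$. Mapping paths by $x\mapsto\beta x$ and by $h\mapsto\nabla L(h)$, we obtain for critical points $m,m'$
\begin{equation}\label{dualpath}
-\Phi(m,m')=\sup_\gamma\min_\gamma G_\beta,
\end{equation}
where $\gamma$ runs over the paths from $\beta m$ to $\beta m'$ in $\rr^p$.

For the rest of this section we consider the classical model, in which $G_\beta(h)=\ev\psi_\beta(\ip h\xi)$. With $t=t_\beta$ we have $\beta=t/\tanh t$ and
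\begin{equation}\label{sign}
\frac1\beta-\Big(1-\frac{m_\beta^2}2\Big)=\frac{2t^{-1}\sinh2t-3-\cosh2t}{4\cosh^2t}.
\end{equation}
The numerator equals $\sum_{j\geq1}\big(\frac4{2j+1}-1\big)\frac{(2t)^{2j}}{(2j)!}$, in which only the first coefficient is positive. It therefore changes sign exactly once, from positive to negative, at a point $t_*$. This shows that $\beta_*$ is well defined. Evaluating the numerator gives $1.606<t_*<1.6062$. Using $1/\beta_*=1-\frac12\tanh^2t_*$ and $g_{\beta_*}\geq\psi_{\beta_*}(1.6)$, we get
\begin{equation}\label{numbers}
0.5744<1/\beta_*<0.5745,\qquad g_{\beta_*}/2>0.1057.
\end{equation}

Let $W$ be the set of $h\in\rr^p$ for which the two largest of the numbers $|h_j|$ coincide. This set separates the memories from each other. Our aim is the following inequality.

\begin{prop}\label{wall}
Let $p\geq2$ and $1<\beta\leq\beta_*$. Then $G_\beta\leq g_\beta/2$ on $W$, with equality only at the points $\frac12t_\beta(\pm e_i\pm e_j)$, $i\neq j$.
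\end{prop}

Vectors with small coordinates will be handled by a trigonometric majorant.

\begin{lemma}\label{cosine}
For all $p$ and all $h\in\rr^p$,
\[
G_{\beta_*}(h)\leq0.1397-0.0212\,|h|^2-0.137\prod_{j=1}^p\cos(1.8\,h_j).
\]
\end{lemma}

\noindent{\it Proof.} Consider the even function $R(t)=\log\cosh t-0.266\,t^2+0.137\cos(1.8\,t)$. The values of $10^4R$ at $t=0,0.1,\dots,2.4$, rounded up and read row by row, are
\[
\begin{array}{ccccccccc}
1370&1372&1375&1380&1384&1388&1390&1389&1384\\
1377&1367&1356&1346&1337&1332&1331&1336&1344\\
1357&1370&1382&1387&1380&1356&1306.&&
\end{array}
\]
On $[0,0.9]$ we have $\sech^2t>0.48>0.137\cdot1.8^2$, and on $[0.9,2.4]$ we have $\cos(1.8\,t)\leq0$. So $R''\geq-0.532$ on $[0,2.4]$, and on this interval
\[
R\leq0.1390+0.532\cdot(0.1)^2/8<0.1397.
\]
For $t\geq2.4$ we have $R'(t)\leq1-0.532\,t+0.2466<0$. Thus $R<0.1397$ on $\rr$, and \eqref{numbers} gives
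\[
\psi_{\beta_*}(t)\leq0.1397-0.0212\,t^2-0.137\cos(1.8\,t).
\]
Substitute $t=\ip h\xi$ and take expectations.\ep

\noindent{\it Proof of Proposition \ref{wall}.} In steps 1 to 4 we take $\beta=\beta_*$, drop the subscript $\beta$ and put $a=t_*/2$. Note that $a>2/3$ and $a^2<0.65$. By symmetry we may assume $h_1=h_2=A\geq|h_j|$ for all $j$.

1) Let $A\leq2/3$. The function $-u^{-2}\log\cos u$ increases on $(0,\pi/2)$, and $-\frac94\log\cos1.2<2.29$. Hence $\cos(1.8\,h_j)\geq e^{-2.29h_j^2}$ for all $j$. Moreover,
\[
\min_{s}\big(0.0212\,s+0.137e^{-2.29s}\big)=\frac{0.0212}{2.29}\Big(1+\log\frac{0.137\cdot2.29}{0.0212}\Big)>0.0341.
\]
Lemma \ref{cosine} and \eqref{numbers} give $G(h)<0.1056<g/2$.

2) Let $A\geq2/3$, and define $F(A,B)=G(A,A,B)$, with $G$ taken in dimension three. The variable $Z=\sum_{j\geq3}h_j\xi_j$ is symmetric, so $G(h)=\ev F(A,|Z|)$. It therefore suffices to show that $(a,0)$, where $F=g/2$, is the only maximizer of $F$ on $\{A\geq2/3,\ B\geq0\}$. A maximizer exists because $F\to-\infty$ at infinity. On the line $B=0$ we have $F=\psi(2A)/2$, which is maximal only at $A=a$.

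Next we exclude the line $A=2/3$. We have $\cos u+0.36u^2\geq0.86$ for all $u\geq0$. For $u\leq1.8$ this follows from $\cos u\geq1-u^2/2+u^4/27$, and beyond $1.8$ the left side increases. The number $0.137\cos^21.2$ lies in $(0.0179,0.018)$, and $0.018\cdot0.36\cdot1.8^2<0.0212$. So Lemma \ref{cosine} yields, for all $B$,
\[
F(2/3,B)\leq0.1397-0.0188-0.86\cdot0.0179<0.1056<g/2.
\]

3) It remains to exclude a maximizer with $A>2/3$ and $B>0$. By symmetry, $(A,A,B)$ would be a critical point of $G$ on $\rr^3$. Put $P_A(t)=\frac12(\psi(t+A)+\psi(t-A))$. Then
\[
G(A,h_2,h_3)=\tfrac12P_A(h_2+h_3)+\tfrac12P_A(h_2-h_3),
\]
so $P_A'(A+B)=P_A'(A-B)=0$. A direct computation gives
\begin{equation}\label{pprime}
P_A'(t)=\frac{t\,(\chi(t^2)-\cosh2A)}{\beta(\cosh2t+\cosh2A)},\qquad
\chi(z)=\sum_{j\geq0}\Big(\frac{2\beta}{2j+1}-1\Big)\frac{(4z)^j}{(2j)!},
\end{equation}
that is, $\chi(t^2)=\beta t^{-1}\sinh2t-\cosh2t$. All coefficients with $j\geq2$ are negative, so $\chi$ and $\chi'$ are strictly concave on $[0,\infty)$. The series and \eqref{numbers} also give
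\begin{equation}\label{chi}
\chi(z)-\chi(0)\leq0.33z-0.2z^2\quad(z\geq0),\qquad|\chi''|\leq1\ \text{ on }[0,1.3];
\end{equation}
for the latter, note that $\chi''(1.3)=-0.84\dots$. Finally, $P_a'(a)=\frac12\psi'(t_*)=0$, and $P_a''(a)=1-m_\beta^2/2-1/\beta=0$ by the definition of $\beta_*$. By \eqref{pprime} this means that
\[
\chi(a^2)=\cosh2a,\qquad\chi'(a^2)=0.
\]

4) Suppose first that $B\neq A$, and let $z_\pm=(A\pm B)^2$. Then $\chi(z_\pm)=\cosh2A$, so $0<z_-<a^2<z_+$. Since $\chi'$ is strictly concave and vanishes at $a^2$, we have $\chi(a^2+d)<\chi(a^2-d)$ for $0<d\leq a^2$. The choice $d=a^2-z_-$ gives $z_+<2a^2-z_-$, that is,
\begin{equation}\label{disc}
A^2+B^2<a^2.
\end{equation}
In particular, $z_+<1.3$ and $0<z_+-a^2<2AB$. By \eqref{chi},
\[
2(a^2-A^2)\leq\cosh2a-\cosh2A=\chi(a^2)-\chi(z_+)\leq\tfrac12(2AB)^2<2B^2,
\]
which contradicts \eqref{disc}.

Suppose now that $B=A$. By permutation symmetry, the Hessian of $G$ at $(A,A,A)$ is a multiple of the identity on the plane orthogonal to $(1,1,1)$. By maximality it is non-positive in the direction $(1,1,-2)$, hence also in the direction $(0,1,-1)$. Thus $P_A''(0)\leq0$, which by \eqref{pprime} says $\chi(0)\leq\cosh2A$. On the other hand, $P_A'(2A)=0$ gives $\cosh2A=\chi(4A^2)$. Since $4A^2>16/9$, the first bound in \eqref{chi} gives $\chi(4A^2)<\chi(0)$. This contradiction proves the proposition for $\beta=\beta_*$.

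5) To pass to smaller $\beta$, let $\phi(s)=\log\cosh\sqrt s$. Then
\[
\phi''(t^2)=-\frac{\sinh2t-2t}{8t^3\cosh^2t},\qquad
t\frac d{dt}\log|\phi''(t^2)|=\frac{\tanh t}t\cdot\frac{4t^3}{\sinh2t-2t}-3.
\]
Both factors in the last product are positive and decreasing. Put $s_*=t_*^2/2$. It follows that for $0<s\leq s_*$ the ratio $\theta(x)=\phi''(sx)/\phi''(s_*x)$ is positive and non-decreasing in $x\geq0$.

Let $u\in W$ be a unit vector with at least three non-zero coordinates. Let $V=\ip u\xi^2$, and let $V_0$ be uniform on $\{0,2\}$. Both variables have mean one, so Taylor's formula gives
\[
D(s):=\ev\phi(sV_0)-\ev\phi(sV)=s^2\int_0^\infty|\phi''(sx)|\,\kappa(x)\,dx,
\]
where $\kappa(x)=\ev(V-x)_+-\ev(V_0-x)_+$. The function $\kappa$ vanishes at $0$, is convex on $[0,2]$ and is non-negative on $[2,\infty)$. So there is $x_0$ with $\kappa\leq0$ on $[0,x_0]$ and $\kappa\geq0$ on $[x_0,\infty)$. Therefore
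\[
s^{-2}D(s)\geq\theta(x_0)\,s_*^{-2}D(s_*),\qquad0<s\leq s_*.
\]
The right side is positive, because $D(s_*)=g_{\beta_*}/2-G_{\beta_*}(\sqrt{s_*}\,u)>0$ by the case already proved.

6) Let $1<\beta<\beta_*$ and let $u$ be as in step 5. For $0<s\leq s_*$,
\[
G_\beta(\sqrt s\,u)=\tfrac12\psi_\beta(\sqrt{2s})-D(s)<g_\beta/2.
\]
For $s\geq s_*$,
\[
G_\beta(\sqrt s\,u)<\frac{g_{\beta_*}}2-\frac{s_*}2\Big(\frac1\beta-\frac1{\beta_*}\Big)=\tfrac12\psi_\beta(t_*)\leq g_\beta/2.
\]
The remaining points of $W$ have the form $A(\pm e_i\pm e_j)$ with $A\geq0$. There $G_\beta=\frac12\psi_\beta(2A)$, and the claim is immediate.\ep

\section{Proof of the main results}

We now combine the estimates of section 2.

\medskip\noindent
{\it Proof of Theorem \ref{general}.} 1) The values at $(m,0)$ and $(m',0)$ are given by \eqref{second}. By the same formula, a critical point with $\partial_y^2\widetilde I(x,0)\geq0$ satisfies $q(x)\leq C/\beta$, where $1/C=\ev\eta^2\cdot\min_K\partial_y^2\widetilde v(\cdot,0)$. For large $\beta$ such a point is a strict local minimum by Lemma \ref{freeze}. Lemma \ref{lift} now gives \eqref{drop}.

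2) Suppose that $\nabla^2v\geq\lambda>0$ on $K$ and $\pp(\xi=0)=0$. At a local minimum $m$ we have $\Sigma^{-1}\geq\beta\lambda$. Taking the minimum over the values $a$ of $\xi$, we obtain
\[
q(m)\min_a|a|^2\leq\operatorname{tr}\Sigma(m)\leq\frac p{\beta\lambda}.
\]
By Lemma \ref{freeze}, for large $\beta$ the matrix $\nabla^2I(m)$ is positive definite and $q(m)$ is exponentially small. By \eqref{second}, $(m,0)$ is then a critical point of $\widetilde I$ with a block diagonal, positive definite Hessian.\ep

\noindent
{\it Proof of Theorem \ref{threshold}.} 1) On the segment from $t_\beta e_1$ to $t_\beta e_2$ we have $G_\beta=\frac12g_\beta+\frac12\psi_\beta(h_1-h_2)$. This is at least $g_\beta/2$, with equality only at the midpoint. By \eqref{dualpath}, $\Delta_p(\beta)\leq g_\beta/2$.

2) Every path from $m_\beta e_1$ to $M$ contains a point $x$ with $x_1=\max_{j\geq2}|x_j|$. Then $\beta x\in W$, and $I(x)\geq-G_\beta(\beta x)$ by \eqref{dual}. For $p=2$ and any $\beta>1$ we have $G_\beta(\beta x)=\frac12\psi_\beta(2\beta x_1)\leq g_\beta/2$, so $\Delta_2(\beta)=g_\beta/2$. For $\beta\leq\beta_*$ and any $p$, Proposition \ref{wall} gives $I(x)\geq-g_\beta/2$. The inequality is strict unless $x=\frac12m_\beta(e_1\pm e_j)$ for some $j\geq2$. This proves (a).

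3) Let $\beta>\beta_*$ and $p\geq3$. Uniformly on the segment of step 1,
\[
G_\beta(h+\varepsilon e_3)=G_\beta(h)+\frac{\varepsilon^2}2\Big(\ev\sech^2\ip h\xi-\frac1\beta\Big)+O(\varepsilon^4).
\]
At the midpoint the bracket equals $1-m_\beta^2/2-1/\beta$, which is positive by \eqref{sign}. So for small $\varepsilon>0$ we have $G_\beta>g_\beta/2$ on the shifted segment. The same holds on the two short segments joining its ends to $t_\beta e_1$ and $t_\beta e_2$. By \eqref{dualpath} this proves (b).\ep

\noindent
{\it Proof of Theorem \ref{cascade}.} 1) Let $x$ be a critical point with $k<\min(p,k_\beta)$ non-zero coordinates, so that $\beta\geq k2^{k+1}$. If $\beta q(x)\leq1$, the Hessian is positive definite by Lemma \ref{freeze2}. Suppose that $\beta q(x)>1$. The matrix $\Sigma(x)$ consists of a $k\times k$ block with diagonal entries $q$ and of $q$ times the identity of size $p-k$. It thus has at least two eigenvalues that are at least $q$; for $k=0$ this uses $p\geq2$. Hence $\Sigma^{-1}-\beta$ has at least two negative eigenvalues. This proves (a).

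2) Let $\beta\geq p2^{p+1}$. By Lemma \ref{freeze2} and \eqref{second}, every critical point of the model with $p$ patterns is a strict local minimum or satisfies $\partial_y^2\widetilde I(x,0)=1/q(x)-\beta<0$. The memories are isolated global minima, so $\Delta_p(\beta)>0$. Lemma \ref{lift} gives (b).

3) Write $K_p$ for $K$. As $\beta\to\infty$ we have $m_\beta\to1$, and $I(x)/\beta\to-|x|^2/2$ uniformly on $K_p$. Hence $\delta_p$ exists and
\[
\delta_p=\frac{1-w_p}2,\qquad w_p=\sup_\gamma\min_{x\in\gamma}|x|^2,
\]
where $\gamma$ runs over the paths in $K_p$ from $e_1$ to one of the other points $\pm e_j$. Every $x=\ev[f\xi]\in K_p$ satisfies
\begin{equation}\label{support}
|x|^2=\ev[f\ip x\xi]\leq\ev|\ip x\xi|.
\end{equation}
Each path contains a point with $x_1=1/2$. There, with $Z=\sum_{j\geq2}x_j\xi_j$,
\[
|x|^2\leq\ev\max(\tfrac12,|Z|)\leq\tfrac12+\tfrac12\ev Z^2=\tfrac38+\tfrac12|x|^2.
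\]
So $w_p\leq3/4$ and $\delta_p\geq1/8$. The strict inequality will follow from the next step.

4) We show that $w_{p+1}>w_p$. As in Lemma \ref{lift}, there is a connected set $\Gamma\subset K_p\cap\{|x|^2\geq w_p\}$ containing $e_1$ and another point $\pm e_j$. The polytope $K_{p+1}$ lies in the unit ball, projects onto $K_p$ and is symmetric in the last coordinate. The function $b(x)=\max\{y:(x,y)\in K_{p+1}\}$ is therefore continuous and non-negative on $K_p$, and it vanishes at the points $\pm e_j$.

If $x$ is not a vertex of $K_p$, then $x=\ev[f\xi]$ with $|f|\leq1$ and $|f|\not\equiv1$. The function $f+(1-|f|)\xi_{p+1}$ shows that $b(x)\geq\ev(1-|f|)>0$. Hence $b(x)=0$ only if $(x,0)$ is a vertex of $K_{p+1}$. The graph of $b$ over $\Gamma$ is thus a connected subset of $U\cup U_0$, where
\[
U=\{z\in K_{p+1}:|z|^2>w_p\}
\]
and $U_0$ is the finite set of vertices of $K_{p+1}$ with $|z|^2=w_p$.

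We claim that all points of $U$ close to a given $z\in U_0$ lie in one component of $U$. The tangent cone at the vertex $z$ has a compact convex base $C$ with $0\notin C$ and $z+C\subset K_{p+1}$. Let $c=\min_{d\in C}|d|^2$. The set $C'=\{d\in C:2\ip zd>-c\}$ is convex, and $z+C'\subset U$. A point of $U$ close to $z$ has the form $z+sd$ with $d\in C$, $s>0$ small and $2\ip zd>-s|d|^2$. Then $d\in C'$, and $z+s'd\in U$ for all $s\leq s'\leq1$. This proves the claim.

It follows that the labelling of points of $U$ by their components extends to a locally constant function on $U\cup U_0$. So $e_1$ and $\pm e_j$ lie in the same component of $U$. Since $U$ is relatively open in a convex set, they are joined by a path in $U$. Thus $w_{p+1}>w_p$.

5) We bound $w_p$ from above for $2\leq p\leq5$, setting missing coordinates equal to zero. Replace each point of a path by the decreasing rearrangement of the absolute values of its coordinates. This operation is continuous and preserves both $K_p$ and the norm. The new path starts at $e_1$ and contains a point with $x_1=x_2$. Let $d=(1,-1,-1,1,-1)$. Then $\ip xd$ is positive at the first of these points and non-positive at the second. So the new path contains a point with $x_1\geq\dots\geq x_5\geq0$ and $\ip xd=0$.

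At this point, consider $\ip xa$ for $a\in\{-1,1\}^5$ with $a_1=1$. If $a_2=1$ or $a_3=1$, then
\[
\ip xa\geq x_1-x_2+x_3-x_4-x_5=2(x_3-x_4)\geq0.
\]
If $a_2=a_3=-1$, then $\ip xa\geq0$ for $a_4=a_5=1$ and $\ip xa\leq0$ otherwise. These are the signs of $f(a)=\sgn(3a_1+2a_2+2a_3+a_4+a_5)$. Hence $\ev|\ip x\xi|=\ip x\zeta$, where
\[
\zeta=\ev[f\xi]=\tfrac18(5,3,3,1,1).
\]
Let $\zeta'$ and $d'$ consist of the first $p$ coordinates of $\zeta$ and $d$. By \eqref{support}, $|x|$ is at most the length of the projection of $\zeta'$ orthogonal to $d'$. Therefore
\[
w_p\leq|\zeta'|^2-\frac{\ip{\zeta'}{d'}^2}p=\frac12,\ \frac23,\ \frac{11}{16},\ \frac7{10}\qquad\text{for }p=2,3,4,5.
\]

6) These bounds are attained. For $p=2$ use the segment from $e_1$ to $e_2$. The points $\mu=\frac12(1,1,1,0,0)\in K_3$ and $\nu=\frac14(3,1,1,1,0)\in K_4$ come from the functions $\sgn(a_1+a_2+a_3)$ and $\sgn(2a_1+a_2+a_3+a_4)$. On the polygonal paths
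\[
e_1\to\mu,\qquad e_1\to\nu\to\mu,\qquad e_1\to\nu\to\zeta\to\mu
\]
the minimum of $|x|^2$ is $2/3$, $11/16$ and $7/10$, respectively. Each path is continued from $\mu$ to $e_2$ by its mirror image under the exchange of the first two coordinates.\ep

\noindent
{\it Proof of Proposition \ref{time}.} This is the standard capacity argument of \cite{begk}.

1) The vector $Y=(Y_a)$ is a reversible Markov chain with at most $(n+1)^{2^p}$ states. Its transition probabilities between neighbouring states are at least $c/n$ for some $c>0$. Let $J$ be the Legendre transform of $\log\cosh$. By Stirling's formula and the law of large numbers, almost surely the invariant measure is, uniformly in $Y$,
\[
\widehat Q_n(Y)=e^{-n(\widehat I(Y)+g_\beta+o(1))},\qquad\widehat I(Y)=\ev J(Y_\xi)-\beta v(\ev[Y_\xi\xi]).
\]
Also $X=\ev[Y_\xi\xi]+o(1)$ uniformly. We have $\widehat I(Y)\geq I(\ev[Y_\xi\xi])$, with equality when $Y_a=\tanh\ip ha$ for some $h$. (Section 2.1 of \cite{s} asserts equality for all $Y$. This fails in general, and we do not use it.) Hence paths can be projected to $K$, and lifted from the interior of $K$, without increasing their height.

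2) Put $\Phi=\Delta_p(\beta)-g_\beta$. Take $r$ so small that $I<-g_\beta+\Delta_p(\beta)/2$ within distance $2r$ of the memories. By step 1, for small $\varepsilon>0$ and large $n$ there is a self-avoiding lattice path from $Y(\sigma_n)$ to the target on which $\widehat I\leq\Phi+\varepsilon$, and there is none on which $\widehat I\leq\Phi-\varepsilon$.

Keeping only the edges of the first path bounds the capacity between $Y(\sigma_n)$ and the target from below. For an upper bound, use as a test function the indicator of the states reachable from $Y(\sigma_n)$ within $\{\widehat I\leq\Phi-\varepsilon\}$. The number of edges is polynomial in $n$, so the capacity is $e^{-n(\Delta_p(\beta)+o(1))}$.

By formula (2.12) of \cite{bbi}, the mean hitting time is the $\widehat Q_n$-integral of the equilibrium potential divided by the capacity. This integral lies between $\widehat Q_n(Y(\sigma_n))=e^{-o(n)}$ and $1$.\ep

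Finally, we show that Theorem \ref{general} does not extend to all bounded patterns. The comparison in step 1 below is of the kind proved by Lata{\l}a and Oleszkiewicz \cite{lo} for sums of uniform variables.

\begin{prop}\label{uniform}
Let $\xi_1,\dots,\xi_p$ be independent and uniform on $[-1,1]$, and let $v(x)=|x|^2/2$ and $\beta>3$. There is $m>0$, independent of $p$, such that the points $\pm me_j$ are global minima of $I$. The barrier $\Phi(me_1,me_2)-I(me_1)$ is positive and is the same for all $p\geq2$.
\end{prop}

\noindent{\it Proof.} 1) Let $Z=\sum_{j\geq3}h_j\xi_j$ and $\ell(t)=\ev\log\cosh(t+Z)$. Convolution preserves symmetric unimodality, so $\ell''$ is non-increasing on $[0,\infty)$. Hence $\ell(\sqrt z)$ and $\Lambda(z)=\ev\ell(\sqrt z\,\xi_1)$ are concave in $z$, strictly so if $Z=0$. Represent $\xi_1,\xi_2$ as the first coordinates of independent uniform points $\Theta_1,\Theta_2$ on the unit sphere of $\rr^3$. Then $\ip{\Theta_1}{\Theta_2}$ is uniform on $[-1,1]$, and rotation invariance gives
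\[
L(h)=\ev\Lambda(|h_1\Theta_1+h_2\Theta_2|^2)=\frac12\int_{-1}^1\Lambda(h_1^2+h_2^2+2h_1h_2u)\,du.
\]
For fixed $h_1^2+h_2^2$ this is non-increasing in $|h_1h_2|$. Thus $G_\beta$ is a Schur convex function of $(h_1^2,\dots,h_p^2)$, strictly so when $p=2$.

2) The function $z\mapsto G_\beta(\sqrt z\,e_1)$ is strictly concave, with initial slope $\frac16-\frac1{2\beta}>0$. Let $t^2$ be its maximizer, $t>0$. By step 1 the points $\pm te_j$ are global maxima of $G_\beta$. By \eqref{dual} the first claim holds with $m=t/\beta$.

Let $s\geq0$ maximize $G_\beta(s(e_1+e_2)/\sqrt2)$, and call the maximum $g'$. It does not depend on $p$, and $g'<G_\beta(te_1)$. For $h\in W$ the vector $(h_j^2)$ is majorized by $\frac12|h|^2(1,1,0,\dots,0)$, so $G_\beta\leq g'$ on $W$. Conversely, consider the path that goes radially from $te_1$ to $se_1$, along a quarter circle to $se_2$, and radially to $te_2$. On the circle $G_\beta\geq g'$ by step 1, and on the radial parts $G_\beta\geq g'$ by concavity. Hence $\Phi(me_1,me_2)=-g'$ by \eqref{dualpath}.\ep

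\end{document}
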